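# A water-filling law for the private randomized power method

Claude

*Autonomous unpublished manuscript*

## Abstract

The private randomized power method of Nicolas et al. scales its Gaussian noise by the largest row norm of the current iterate. The noise therefore depends on the iterate, and the iterate on the noise. Existing analyses cut this loop with a bound that involves every eigenvector of the input. We ask at what level the noise actually settles, and we determine this level and the resulting error up to a factor $1\pm\eta$ in two regimes. First, when the noise is small, a run with $p$ columns depends on the eigenvectors only through the coherence of the top $p$. Second, for coherent matrices of small effective rank, the noise settles at the solution of a water-filling equation, and eigenvectors below that level are lost. As a consequence, one oversampling column can multiply the error by a factor of order $\sqrt n$. It can also make the error insensitive to the privacy budget over a polynomially wide range. The results concern the unmodified algorithm, in both its centralized and decentralized forms.

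## 1 Introduction

The randomized power method approximates the leading eigenspace of a matrix by repeated multiplication and orthonormalization. It accesses the data only through matrix products, so it suits large sparse inputs and inputs that are split among many users.

When the matrix contains personal information, adding Gaussian noise to each product gives Differential Privacy (DP) [1, 2, 3]. Nicolas et al. [4] showed that this noise can be scaled by the largest row norm $\Delta_l$ of the $l$-th iterate. Their first convergence bound depends on $\max_l\Delta_l$, which is known only after the run. Their second replaces it by a coherence measure of the full eigenbasis.

Neither bound predicts how much noise the method will use. A single localized eigenvector, anywhere in the spectrum, reduces the second one to the trivial estimate $\Delta_l\le1$. Hardt and Roth [1] asked whether the coherence of the leading eigenvectors alone can control the error. D'Orsi and Novikov [5] answered positively with a different algorithm, in which a trusted curator perturbs an exact spectral projector. Recent coherence-adaptive power methods [6, 7] modify the iteration and use another adjacency notion. To our knowledge, the following question has not been studied:

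> *To what value does the row norm $\Delta_l$ converge, and which eigenvectors determine it?*

The question is nontrivial because the method regulates itself. If a column moves toward a localized eigenvector, the row norm grows. The noise then grows for all columns, which pushes that column back.

### 1.1 Contributions

- **Exact error under small noise.** For a positive semi-definite (PSD) matrix with a gap at the iteration rank $p$, the row norm settles at that of the top $p$ eigenvectors. The remaining spectrum and eigenvectors are arbitrary. We obtain the error with its leading constant. In this regime and for $p=k$, the method matches the bound of [5] up to a logarithmic factor, and improves on it when few eigenvalues lie near a small gap.

- **A water-filling law.** For coherent matrices we give a scalar equation for the limiting noise level $\tau_*$. The error on the top $k$ eigenvectors is $\min(1,\tau_*/\lambda_k)$. This covers runs in which the noise is as large as some of the eigenvalues being computed.

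- **The cost of oversampling.** The coherence of the top $k$ eigenvectors governs the small-noise error when $p=k$, and fails to do so for every $p>k$. The guarantees of [3, 4] ask for $p\ge2k$.

Section 2 recalls the algorithm and the known bounds. Sections 3 and 4 state the two laws, and Section 5 transfers them to the decentralized protocol. Section 6 compares them on an explicit matrix, and Section 7 discusses limitations. The main proofs are in Appendix A.

## 2 Background Material and Related Work

**Matrix norms and notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{2,\infty}=\max_i\|X_{i:}\|$. For scalars or symmetric matrices, $S=(1\pm e)T$ means $(1-e)T\preceq S\preceq(1+e)T$.

**Eigenvalue decomposition.** The input $A\in\mathbb R^{n\times n}$ is PSD and nonzero. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, and $U=[u_1,\dots,u_n]$ is an orthonormal eigenbasis. We set $U_j=[u_1,\dots,u_j]$.

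**Coherence measures.** Let $\nu_j=\|U_j\|_{2,\infty}\in[\sqrt{j/n},1]$. The measures used in [4] are $\mu_0=\max_{i,j}|U_{ij}|$ and $\mu_1=\nu_n$. Since $U$ is square and orthogonal, $\mu_1$ always equals 1.

### 2.1 Differential privacy

As in [4], $A$ and $A+E$ are adjacent if $E$ is symmetric and $\sum_i\|E_{i:}\|_1^2\le1$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in S]\le e^\epsilon\Pr[\mathcal M(A')\in S]+\delta$ for all adjacent $A,A'$ and all events $S$.

### 2.2 Privacy-Preserving Randomized Power Method

**Algorithm 1** (Nicolas et al. [4]). The inputs are $A$, an iteration rank $p$, a number of iterations $L$, and a noise multiplier $\sigma>0$. Let $G_0,\dots,G_L$ be independent $\mathcal N(0,1)^{n\times p}$ matrices.

1. Compute the QR factorization $G_0=X_0R_0$.
2. For $l=0,\dots,L-1$, set $\Delta_l=\|X_l\|_{2,\infty}$, compute $Y_{l+1}=AX_l+\sigma\Delta_lG_{l+1}$, and factor $Y_{l+1}=X_{l+1}R_{l+1}$.
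3. Output $X_L$.

The product $AX_l$ has Frobenius sensitivity at most $\Delta_l$ [4]. The algorithm therefore satisfies $L/(2\sigma^2)$-zero-concentrated DP [8]. In particular it is $(\epsilon,\delta)$-DP for $\epsilon\le2\log(1/\delta)$ and
$$\sigma=\epsilon^{-1}\sqrt{4L\log(1/\delta)}.\tag{1}$$
Our theorems treat $\sigma$ as a free parameter. For $k\le p$, the error is
$$\mathrm{err}_k=\|(I-X_LX_L^\top)U_k\|.$$

### 2.3 Existing convergence bounds

For $k\le k'\le p/2$ and a suitable $L$, the runtime-independent bound stated in [4] is
$$\mathrm{err}_k=O\left(\frac{\sigma\sqrt{n\log L}\,\min(\mu_0\sqrt{p\log n},\mu_1)}{\lambda_k-\lambda_{k'+1}}\right).\tag{2}$$
The centralized estimator of [5] has error
$$O\left(\frac{\sqrt{n\nu_k^2+\log(1/\delta)}}{\lambda_k-\lambda_{k+1}}\cdot\frac{\sqrt{\log(1/\delta)}}{\epsilon}\right).\tag{3}$$

Our proofs use several earlier ideas. We follow the tangents of principal angles, as Hardt and Price do [2]. For one column, Nguyen, Ene and Nguyen [6] control an adaptive noise scale by comparing the growth of the top component with that of the remainder. The barriers in Appendix A are in the spirit of concave Perron–Frobenius theory [9], and the record times there are those of Pliss [10].

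## 3 Proposed Convergence Bound under Small Noise

Throughout, $\gamma\in(0,1]$ is a relative gap, $\eta\in(0,1/2]$ is an accuracy, and $C$ is a sufficiently large absolute constant. We set
$$\Gamma=pL/\eta.$$
When $p$, $L$ and $1/\eta$ are polylogarithmic in $n$, so is $\Gamma^C$.

**Theorem 3.1 (Small noise).** *Suppose that $\lambda_p>0$, $\lambda_{p+1}\le(1-\gamma)\lambda_p$, $L\ge C\gamma^{-1}\log(n\lambda_p/\sigma)$, and*
$$\frac{\sigma\sqrt n\,\nu_p}{\lambda_p}+\frac1{\sqrt n}\le\Gamma^{-C}.\tag{4}$$
*With probability at least $1-\eta$, Algorithm 1 satisfies $\Delta_l=(1\pm\eta)\nu_p$ for $L/2\le l\le L$, and for every $k\le p$,*
$$\mathrm{err}_k=(1\pm\eta)\,\sigma\nu_p\Big(\sum_{i>p}\frac1{\lambda_k^2-\lambda_i^2}\Big)^{1/2}.$$

The proof is in Appendix A.3. The difficulty lies in the early iterations, when localized eigenvectors beyond the $p$-th can make $\Delta_l$ much larger than $\nu_p$. Lemma A.2 shows that this happens only when every target direction already has enough overlap with the iterate to survive the extra noise.

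**Corollary 3.2.** *Let $p=k$, $\gamma=1-\lambda_{k+1}/\lambda_k>0$, $\delta\le1/e$ and $L=\lceil C\gamma^{-1}\log(n\epsilon\lambda_k)\rceil$, and take $\sigma$ from (1). If (4) holds, then with probability at least $1-\eta$,*
$$\mathrm{err}_k=O\left(\frac{\nu_k\sqrt{n\log(1/\delta)}}{\epsilon(\lambda_k-\lambda_{k+1})}\sqrt{\kappa\log(n\epsilon\lambda_k)}\right),\qquad\kappa=\frac1n\sum_{i>k}\frac{\lambda_k-\lambda_{k+1}}{\lambda_k-\lambda_i}\le1.$$

This follows from Theorem 3.1, using $\sigma\ge1/\epsilon$ and $\lambda_k^2-\lambda_i^2\ge\lambda_k(\lambda_k-\lambda_i)$.

D'Orsi and Novikov point out three losses in the guarantee of [2]: dependence on all eigenvectors, a factor $k$ when $p=k$, and a factor $\gamma^{-1/2}$. Under (4), Algorithm 1 suffers none of them. Moreover, if all but $\gamma n$ eigenvalues are at most $\lambda_k/2$, then $\kappa\le3\gamma$. The error is then at most $O\big(\sqrt{\gamma\log(n\epsilon\lambda_k)}\big)$ times (3). The bound (3) has the advantage of not requiring (4).

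## 4 Proposed Runtime-Independent Noise Level

Condition (4) can fail badly when one of the top $p$ eigenvectors is localized. We first explain informally what happens then.

Let $\tau_l=\sigma\sqrt n\,\Delta_l$ be the typical norm of a noise column. At a constant level $\tau$, the squared overlap $m$ with $u_j$ follows $m\mapsto\lambda_j^2m/(\lambda_j^2m+\tau^2)$. It tends to $(1-\tau^2/\lambda_j^2)_+$. These overlaps determine the row norms, and hence $\tau$. Self-consistency suggests the following definition.

**Definition 4.1 (Water level).** The water level $\tau_*$ is the solution in $(0,\lambda_1)$ of
$$\max_{i\le n}\ \sum_{j\le p}U_{ij}^2\left(\frac1{\tau^2}-\frac1{\lambda_j^2}\right)_+=\frac1{\sigma^2n}.\tag{5}$$
The active rank is $q=\#\{j\le p:\lambda_j>\tau_*\}$.

The left side of (5) decreases continuously and strictly from $\infty$ to $0$, so $\tau_*$ exists and is unique. Keeping the first $j$ terms gives
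$$\tau_*^{-2}\le\lambda_j^{-2}+(\sigma^2n\nu_j^2)^{-1}\qquad(j\le p).\tag{6}$$
Also $\tau_*\le\min(\lambda_q,\sigma\sqrt n\,\nu_q)$. Hence $\tau_*$ is within a factor $\sqrt2$ of
$$\max_{j\le p}\ \min(\lambda_j,\ \sigma\sqrt n\,\nu_j).$$
Thus an eigenvector, however localized, can raise the noise only to its own eigenvalue.

**Assumption 4.2 (Separation).** Let $\bar\tau=\tau_*$ if $q<p$, and $\bar\tau=\lambda_p$ if $q=p$. We assume that $\lambda_{q+1}\le(1-\gamma)\bar\tau$. We also assume that every eigenvalue strictly larger than $\lambda_q$ is at least $(1+\gamma)\tau_*$.

The eigenvalue $\lambda_q$ may be repeated, and it may be arbitrarily close to $\tau_*$. This matters because localized eigenvectors drive the method to exactly this near-critical state. We measure the rest of the spectrum by the effective rank
$$r=1+\sum_{i>q}\lambda_i^2/\bar\tau^2\le\operatorname{rank}(A).$$

**Theorem 4.3 (Water-filling law).** *Suppose that Assumption 4.2 holds, $L\ge C\log(n\lambda_q/\sigma)/\min(\gamma,\eta)$, and*
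$$\frac r{\nu_q}\left(\frac\sigma{\lambda_q}+\frac1{\sqrt n}\right)\le\Gamma^{-C}.\tag{7}$$
*With probability at least $1-\eta$, Algorithm 1 satisfies*
$$\Delta_l=(1\pm\eta)\frac{\tau_*}{\sigma\sqrt n}\quad(L/2\le l\le L),\qquad\mathrm{err}_k=(1\pm\eta)\min\left(1,\frac{\tau_*}{\lambda_k}\right)\quad(k\le p).$$

The proof is in Appendix A.5.

The two size conditions complement each other. Suppose that $r(\sigma/\lambda_p+n^{-1/2})\le n^{-1/4}\Gamma^{-C}$. Then one of them holds, whatever the eigenvectors are:

- **Coherent case, $\nu_q\ge n^{-1/4}$:** condition (7) holds.
- **Incoherent case, $\nu_q<n^{-1/4}$:** here $\tau_*\le\sigma n^{1/4}<\lambda_p$, so $q=p$ and condition (4) holds.

## 5 Decentralized version

In the decentralized protocol of [4], clients hold matrices that sum to $A$. Each client adds an independent share of the Gaussian noise, and Secure Aggregation reveals only the sum. As shown there, the iterates have the same distribution as in Algorithm 1.

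**Corollary 5.1.** *Theorems 3.1 and 4.3 and Corollary 3.2 hold for the decentralized protocol of [4].*

Under (4), accuracy governed by the top $k$ eigenvectors alone is therefore available without a trusted curator. It requires no change to the protocol or to its cost per round.

## 6 Comparison of the proposed bounds

Partition $\{2,\dots,n\}$ into $k$ equal blocks, and let $u_1,\dots,u_k$ be their normalized indicator vectors. Consider
$$A=\lambda\sum_{j\le k}u_ju_j^\top+\frac\lambda2e_1e_1^\top.$$
As an item-item matrix, this describes $k$ broad categories and one popular, isolated item.

**Corollary 6.1 (Cost of oversampling).** *Fix $k$ and $p$. Let $n\to\infty$, $L=\lceil\log^2n\rceil$, and $1/n\le\sigma/\lambda\le(\log n)^{-3C}$. With probability $1-o(1)$,*
$$\mathrm{err}_k=(1+o(1))\cdot\begin{cases}\sqrt k\,\sigma/\lambda&\text{if }p=k,\\[2pt]\big(4+\lambda^2/(\sigma^2n)\big)^{-1/2}&\text{if }p>k.\end{cases}$$

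*Proof.* Take $\gamma=1/2$ and $\eta=(\log n)^{-1/2}$. For $p=k$, apply Theorem 3.1 with $\nu_k^2=k/(n-1)$. For $p>k$, the first row attains the maximum in (5), so $\tau_*^{-2}=4\lambda^{-2}+(\sigma^2n)^{-1}$. Then $q=k+1$ and $\nu_q=r=1$, and Theorem 4.3 applies. ∎

**Small noise.** For $\sigma\ll\lambda/\sqrt n$, one extra column multiplies the error by $(1+o(1))\sqrt{n/k}$. So (2) is tight up to logarithmic factors for oversampled runs, even though the target subspace is almost perfectly incoherent.

**A plateau.** For $\sigma\gg\lambda/\sqrt n$ within the stated range, the oversampled error tends to $1/2$. The privacy budget can then grow by a factor $n^{1/2-o(1)}$ without improving the limiting error. The method spends the additional budget on learning $e_1$, which raises $\Delta_l$ by the same factor.

## 7 Conclusion

We determined the noise level that the private randomized power method selects, and the error that results. Under small noise, only the top $p$ eigenvectors matter. For coherent matrices, the level follows a water-filling law. Oversampling is usually regarded as a safe choice, but under row-norm calibration it can be the main source of error.

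**Limitations.** We did not optimize the exponent $C$, and the theorems do not describe very short runs such as the three iterations used in the experiments of [4]. Theorem 4.3 needs a small effective rank and the separation in Assumption 4.2. When $\sigma/\lambda_p$ exceeds roughly $n^{-1/4}$, some matrices of intermediate coherence satisfy neither (4) nor (7). We have not proved a law in these cases.

## References

[1] M. Hardt and A. Roth. Beyond worst-case analysis in private singular vector computation. STOC, 2013.

[2] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.

[3] M.-F. Balcan, S. S. Du, Y. Wang and A. W. Yu. An improved gap-dependency analysis of the noisy power method. COLT, 2016.

[4] J. Nicolas, C. Sabater, M. Maouche, M. Coates and S. Ben Mokhtar. Differentially private and decentralized randomized power method. arXiv:2411.01931.

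[5] T. d'Orsi and G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679.

[6] T. D. Nguyen, A. Ene and H. L. Nguyen. Adaptive power iteration method for differentially private PCA. arXiv:2602.11454.

[7] D. V. Le, T. D. Nguyen, A. Ene and H. L. Nguyen. Differentially private preconditioned power iteration method for principal component analysis that adapts to the coherence. arXiv:2610.36691.

[8] M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.

[9] U. Krause. Perron's stability theorem for non-linear mappings. Journal of Mathematical Economics, 1986.

[10] V. A. Pliss. On a conjecture of Smale. Differentsial'nye Uravneniya, 1972.

[11] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] A. Sankar, D. Spielman and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM Journal on Matrix Analysis and Applications, 2006.

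## A Proofs of Results

### A.1 Notation and Gaussian estimates

For Theorem 3.1, put $q=p$ and let $\omega$ be the left side of (4). For Theorem 4.3, let $\omega$ be the left side of (7). Rescale $A$ and $\sigma$ together so that $\lambda_q=1$. In both cases $\max(\sigma,n^{-1/2})\le\omega\le\Gamma^{-C}$. Set
$$V=U_q,\quad\nu=\nu_q,\quad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_q)\succeq I,\quad P=I-VV^\top,\quad D=AP,\quad\rho=\lambda_{q+1}\le1-\gamma.$$
By convention $D^0=P$. The sequence $w_j=\|D^j\|_F^2$ is nonincreasing, with $w_0=n-q$. Also set
$$s=\sigma\sqrt n,\quad\tau_l=s\Delta_l,\quad\pi_l=\prod_{t<l}\tau_t,\quad M_l=V^\top X_lX_l^\top V,\quad\phi(M)=\max_i(VMV^\top)_{ii}.$$
The function $\phi$ is monotone, subadditive and positively homogeneous, and $\phi(I)=\nu^2$.

We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le\Gamma^cb$ for an absolute constant $c$ that does not depend on $C$. We write $a\asymp b$ if this holds in both directions. Note that $1/\gamma\le L\le\Gamma$. For large $C$, any quantity $\tilde O(\sqrt\omega)$ is below any prescribed inverse power of $\Gamma$.

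**Lemma A.1.** *Let $g=\Gamma^2$. With probability at least $1-\eta$, the following hold for all $t\le L$ and $j\le L+1$. First,*
$$\|U_p^\top G_t\|\le g,\quad\|D^jG_t\|_{2,\infty}\le g\rho^j,\quad\|D^jG_t\|\le g\sqrt{w_j},\quad\|(V^\top G_0)^+\|\le g.$$
*Second, for all $z\in\mathbb R^p$ and all $x$ in the span of the columns of $\{D^{j+t-a}G_a:a<t\}$,*
$$\Big|\|x+D^jG_tz\|^2-\|x\|^2-w_j\|z\|^2\Big|\le g\|z\|\big(\|x\|+\sqrt{w_j}\|z\|\big).\tag{A.1}$$

*Proof.* For a fixed matrix $S$, the Hanson–Wright inequality and a net argument [11] give, with probability at least $1-2e^{-y}$,
$$\big\|G_t^\top S^\top SG_t-\|S\|_F^2I\big\|=O\big(\sqrt{p+y}\,\|S\|\|S\|_F+(p+y)\|S\|^2\big).$$
In particular $\|SG_t\|=O(\sqrt{p+y}\,\|S\|_F)$.

Apply this with $S=U_p^\top$, $e_i^\top D^j$, $D^j$ and $\Pi D^j$, where $\Pi$ projects onto the span in the statement. This projector is independent of $G_t$ and has rank at most $pL$. Take $y=O(\log(nL/\eta))=O(\Gamma)$ and a union bound.

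Finally, a $q\times q$ standard Gaussian matrix satisfies $\Pr[\|G^{-1}\|\ge g]\le2.35\sqrt q/g$ [12]. Apply this to $q$ columns of $V^\top G_0$. ∎

The rest of the argument is deterministic on this event. For $w_j>0$, the right side of (A.1) is at most $2gw_j^{-1/2}(\|x\|^2+w_j\|z\|^2)$.

### A.2 Separating the iterate from its noise

Define $Q_0=G_0(V^\top G_0)^+$ and
$$B_l=\sigma\Delta_lX_l^\top Q_l,\qquad\Lambda_l=\Lambda+V^\top G_{l+1}B_l,\qquad Q_{l+1}=(AQ_l+G_{l+1}B_l)\Lambda_l^{-1}.$$
By induction, the columns of $Q_l$ lie in the range of $X_l$, and $V^\top Q_l=I$. Write $Q_l=V+Z_l$ and $N_l=Q_l^\top Q_l=I+Z_l^\top Z_l$. Since $X_l^\top Q_l$ is a right inverse of $V^\top X_l$, we have $M_l^{-1}\preceq N_l$, with equality if $q=p$. Set
$$\xi_l=\|B_l\|=\sigma\Delta_l\|Q_l\|,\qquad c_0=1,\qquad c_{l+1}=\rho c_l+\xi_l.$$

Call the run *stable up to $l$* if $\xi_t\le(gL)^{-2}$ for all $t<l$. In that case $Q_0,\dots,Q_l$ are well defined and $c_l\le2$. Moreover, $\Lambda_t^{-1}=(I+E_t)\Lambda^{-1}$ with $\|E_t\|\le2g\xi_t$.

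Given $v\in\mathbb R^q$, define $v_l=v$ and $v_t=\Lambda_t^{-1}v_{t+1}$. For $t<l$,
$$\|v_t-\Lambda^{t-l}v\|\le4gL\Big(\max_{a<l}\xi_a\Big)\|\Lambda^{-1}v\|\le\|v\|/2.\tag{A.2}$$
In particular $\|v_a\|\le2\|v_t\|$ for $a\le t$. With $z_0=(V^\top G_0)^+v_0$ and $z_{t+1}=B_tv_t$, the recursion gives
$$Z_tv_t=\sum_{a\le t}D^{t-a}G_az_a.\tag{A.3}$$

**Lemma A.2.** *Suppose the run is stable up to $l$. For $v\in\mathbb R^q$, let $\beta=c_l\|Q_lv\|/\|Q_l\|\le c_l\|v\|$. Then*
$$\|Z_lv\|_\infty\lesssim\beta,\qquad\|Z_lv\|\lesssim\sqrt n\,\beta,\qquad\|DZ_lv\|\lesssim\|D\|_F\,\beta.$$

*Proof.* Put $f_t=\|v_t\|^2$ and $H_t=\|Q_tv_t\|^2=f_t+\|Z_tv_t\|^2$. Then $\|z_0\|^2\asymp f_0$ and $\|z_{t+1}\|^2=\sigma^2\Delta_t^2H_t\le\xi_t^2f_t$.

Let $\bar w_j=w_j$ if $w_j\ge(8gL^2)^2$, and $\bar w_j=0$ otherwise. This sequence is nonincreasing. The terms of (A.3) with $\bar w_{t-a}=0$ come first, and their sum has squared norm $\lesssim f_t$. Add the other terms one at a time using (A.1). Each causes a relative error of at most $1/(4L^2)$, so
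$$H_t=\Phi_t+(1\pm1/L)\sum_{a<t}\bar w_{t-1-a}\sigma^2\Delta_a^2H_a,\qquad\Phi_t\asymp f_t+\bar w_tf_0.$$

For $a<t$, give the edge $a\to t$ the weight $\bar w_{t-1-a}\sigma^2\Delta_a^2$. Let $K(a,t)$ be the sum, over increasing paths from $a$ to $t$, of the product of the edge weights, with $K(t,t)=1$. Define
$$h_t=\sum_{a\le t}(1+\bar w_a)K(a,t)=1+\bar w_t+\sum_{a<t}\bar w_{t-1-a}\sigma^2\Delta_a^2h_a.$$
A path has at most $L$ edges, so the factors $1\pm1/L$ cost only a constant. Hence
$$H_t\asymp f_0h_t+\sum_{a\le t}f_aK(a,t).\tag{A.4}$$
This gives $H_t\lesssim f_th_t$ for every $v_t$. When $v_t=e_q$, (A.2) gives $f_0\ge1/4$, and so $H_t\gtrsim h_t$. Therefore $\|Q_t\|^2\asymp h_t$.

We claim that for $a\le t$,
$$h_aK(a,t)\le h_t\le h_a\sum_{b=a}^tK(b,t).\tag{A.5}$$
In the path expansion of $h_t$, the paths through $a$ contribute exactly $h_aK(a,t)$. Group the other paths by their first vertex $b>a$. Each group contributes
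$$\Big(1+\bar w_b+\sum_{i<a}\bar w_{b-1-i}\sigma^2\Delta_i^2h_i\Big)K(b,t)\le h_aK(b,t),$$
because $\bar w$ is nonincreasing. This proves (A.5).

For $a\le t\le l$, (A.4) and (A.5) now give
$$H_l\gtrsim f_a\sum_{b=a}^lK(b,l)\ge f_a\frac{h_l}{h_a}\ge f_aK(a,t)\frac{h_l}{h_t}.$$
Also $H_l\gtrsim f_0h_l$. Summing over $a$ and using (A.4) yields $H_t/h_t\lesssim H_l/h_l$. Thus
$$\|z_0\|\lesssim\frac{\|Q_lv\|}{\|Q_l\|},\qquad\|z_{t+1}\|\lesssim\xi_t\frac{\|Q_lv\|}{\|Q_l\|}\quad(t<l).$$
It follows that $\sum_{a\le l}\rho^{l-a}\|z_a\|\lesssim\beta$. The three claims follow from (A.3) and Lemma A.1, since $\sqrt{w_j}\le\sqrt n\rho^j$ and $\sqrt{w_{j+1}}\le\|D\|_F\rho^j$. ∎

The matrix $Q_lN_l^{-1/2}$ has orthonormal columns in the range of $X_l$. Under stability, Lemma A.2 therefore gives
$$\Delta_l\ge\|Q_lN_l^{-1/2}\|_{2,\infty}=\sqrt{\phi(N_l^{-1})}+\tilde O\big(c_l/\|Q_l\|\big).\tag{A.6}$$
The inequality is an equality when $q=p$.

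### A.3 Proof of Theorem 3.1

Suppose the run is stable up to $l$. By (A.6) and $\|Q_l\|\le1+\tilde O(\sqrt n\,c_l)$,
$$\xi_l\le\sigma\nu\|Q_l\|+\tilde O(\sigma c_l)\le\sigma\nu+\tilde O(\omega)c_l.$$
Hence $\xi_l\lesssim\omega$, and by induction the whole run is stable.

The same estimate gives $c_{l+1}\le(1-\gamma/2)c_l+\sigma\nu$. Thus $c_l\lesssim\sigma\nu$ for $l\ge L/2$. For such $l$, Lemma A.2 gives $\|Z_l\|\lesssim\omega$, and (A.6) gives $\Delta_l=(1\pm\tilde O(\omega))\nu$.

Now fix $v$, use (A.3) at time $L$, and put $b=\sigma\nu\|\Lambda^{-1}v\|$. For $a\ge L/2+1$, (A.2) gives
$$\|z_a\|=\sigma\nu\|\Lambda^{-(L-a+1)}v\|+\tilde O(\omega b).$$
The earlier terms of (A.3) have total norm $\lesssim\sqrt n\,\rho^{L/2-1}\|\Lambda^{-1}v\|\le b$. Add the later terms one at a time using (A.1). All partial sums have norm $\lesssim\sqrt n\,b$, so these additions cause a total error of $\tilde O(\sqrt n\,b^2)$. We obtain
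$$\|Z_Lv\|^2=\sigma^2\nu^2\sum_{j\ge0}w_j\|\Lambda^{-j-1}v\|^2+\tilde O(\omega nb^2),$$
where the tail of the series has been absorbed in the error.

The term $j=0$ alone equals $(n-p)b^2$, so the relative error is $\tilde O(\omega)$. Summing the geometric series,
$$Z_L^\top Z_L=(1\pm\tilde O(\omega))\,\sigma^2\nu^2\operatorname{diag}\Big(\sum_{i>p}\frac1{\lambda_k^2-\lambda_i^2}\Big)_{k\le p}.$$
Finally, $\mathrm{err}_k^2$ is the norm of the leading $k\times k$ block of $I-M_L=Z_L^\top Z_L(I+Z_L^\top Z_L)^{-1}$. Since $\|Z_L\|\lesssim\omega$ and the diagonal entries above are nondecreasing in $k$, the theorem follows. ∎

### A.4 One-step estimates

**Lemma A.3.** *Suppose the run is stable up to $l+1$. There is $e=O(g\xi_l+g/\sqrt n)$, with $e\le1/L$, such that*
$$(1-e)\tau_l^2\Lambda^{-1}M_l^{-1}\Lambda^{-1}\preceq M_{l+1}^{-1}-I\preceq(1+e)\big(\tau_l^2+\|DX_l\|^2\big)\Lambda^{-1}M_l^{-1}\Lambda^{-1},\tag{A.7}$$
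$$N_{l+1}\preceq\big(1+8\|DZ_l\|^2\big)I+(1+e)\tau_l^2\Lambda^{-1}N_l\Lambda^{-1}.\tag{A.8}$$

*Proof.* The range of $DX_l$ lies in the span allowed in (A.1) for $t=l+1$ and $j=0$. Hence
$$T:=Y_{l+1}^\top PY_{l+1}=\big(1\pm O(g/\sqrt n)\big)\big(X_l^\top D^2X_l+\tau_l^2I\big).\tag{A.9}$$
Let $S=V^\top Y_{l+1}=\Lambda V^\top X_l+\sigma\Delta_lV^\top G_{l+1}$. The first summand has smallest singular value at least $1/\|Q_l\|$, and the second has norm at most $g\sigma\Delta_l$. So $SS^\top=(1\pm3g\xi_l)\Lambda M_l\Lambda$.

Since $M_{l+1}=S(S^\top S+T)^{-1}S^\top$, the Woodbury identity gives $M_{l+1}^{-1}=I+(ST^{-1}S^\top)^{-1}$. This proves (A.7).

For (A.8), let $y=\Lambda_l^{-1}v$, so that $\|y\|\le2\|v\|$. By (A.9),
$$\|Q_{l+1}v\|^2\le\|v\|^2+\big(1+O(g/\sqrt n)\big)\big(\|DZ_ly\|^2+\tau_l^2\|Q_ly\|^2\big).$$
Moreover $y-\Lambda^{-1}v=-\Lambda^{-1}V^\top G_{l+1}B_ly$, which gives $\|Q_l(y-\Lambda^{-1}v)\|\le g\xi_l\|Q_ly\|$. Together these prove (A.8). ∎

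Equation (A.9) does not use stability. It implies $\|R_{l+1}^{-1}\|\le(1+O(g/\sqrt n))/\tau_l$. Let $|\cdot|$ be any of $\|\cdot\|_{2,\infty}$, $\|D\,\cdot\|$ and $\|u_k^\top\cdot\|$. Unrolling the algorithm from time $t$ to time $l$ gives
$$\pi_l|PX_l|\le2\pi_t|D^{l-t}X_t|+\frac2{\sqrt n}\sum_{a=t+1}^l\pi_a|D^{l-a}G_a|.\tag{A.10}$$
The triangle inequality gives
$$\Big|\tau_l-s\sqrt{\phi(M_l)}\Big|\le s\|PX_l\|_{2,\infty}.\tag{A.11}$$

### A.5 Proof of Theorem 4.3

Write $\theta=\tau_*<1$ and $M_*=I-\theta^2\Lambda^{-2}$. Equation (5) says that $s^2\phi(M_*)=\theta^2$. By (6), $\sigma/\theta\le\sigma+1/(\sqrt n\,\nu)\le\omega$. Also $\|D\|_F\le\sqrt r\,\bar\tau\le\sqrt r$.

**Lemma A.4 (Upper barrier).** *Suppose the run is stable up to $l$. Let $t\le l$ and $\vartheta\in[\theta,1]$. Assume either that $\vartheta=\bar\tau$, or that $\tau_a\le(1+1/L)s\sqrt{\phi(M_a)}$ for $t\le a\le l$. Then*
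$$\pi_{l+1}/\pi_t\lesssim s\psi_t\vartheta^{l-t},\qquad\text{where }\psi_0=n^{-1/2}\text{ and }\psi_t=1\text{ for }t\ge1.$$

*Proof.* We have $\|M_t\|^{1/2}\le2g\psi_t$ and $\|D^jX_t\|_{2,\infty}\le2g\psi_t\rho^j$. For $t\ge1$ this is trivial. For $t=0$ it follows from Lemma A.1, which gives $\|R_0^{-1}\|\le2/\sqrt n$.

If $s\le\vartheta$, the claim follows from $\tau_t\lesssim s\psi_t$ and $\tau_a\le s$. Otherwise, set
$$M_\circ=I-\vartheta^2\Lambda^{-2}+\frac{\vartheta^2}{Ls^2}I.$$
Then $s^2\phi(M_\circ)\le(1+1/L)\vartheta^2$ and $I+\vartheta^2\Lambda^{-2}M_\circ^{-1}\succeq M_\circ^{-1}$. Define
$$x_a=\frac{\pi_a}{\pi_t\vartheta^{a-t}},\qquad y_t=\frac{4g\sqrt L\,s\psi_t}\vartheta,\qquad y_{a+1}=(1+3/L)y_a+y_t.$$
We prove by induction that $x_a^2M_a\preceq y_a^2M_\circ$ and $x_{a+1}\le y_{a+1}$ for $t\le a\le l$. The first inequality holds at $a=t$.

Suppose it holds at $a$. If $\vartheta=\bar\tau$, then $\rho\le\vartheta$, and (A.10) and (A.11) give
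$$x_{a+1}=\tau_ax_a/\vartheta\le(1+1/L)y_a+y_t+2gL(\sigma/\vartheta)y_a\le y_{a+1}.$$
Under the other hypothesis, $x_{a+1}\le(1+1/L)^2y_a\le y_{a+1}$. If $a<l$, then (A.7) gives
$$(x_{a+1}^2M_{a+1})^{-1}\succeq x_{a+1}^{-2}I+(1-1/L)y_a^{-2}\vartheta^2\Lambda^{-2}M_\circ^{-1}\succeq y_{a+1}^{-2}M_\circ^{-1}.$$
This completes the induction, and $x_{l+1}\le y_{l+1}\lesssim y_t$. ∎

**Step 1: the run is stable.** Suppose it is stable up to $l$. For $t<l$, Lemma A.2 and (A.8) give $\|Q_{t+1}\|^2\le\tilde O(r)+(1+1/L)\tau_t^2\|Q_t\|^2$. Also $\|Q_0\|^2\lesssim n$. By Lemma A.4 with $\vartheta=\bar\tau$,
$$\xi_l^2=\frac{\tau_l^2\|Q_l\|^2}n\lesssim\pi_{l+1}^2+\frac rn\sum_{t=1}^l\frac{\pi_{l+1}^2}{\pi_t^2}\lesssim r\sigma^2.$$
Hence the whole run is stable, with $\xi_l\lesssim\sigma\sqrt r\le\omega\nu$. By Lemma A.2, $\|Q_l\|\lesssim\sqrt n$.

Let $\alpha=\min(\gamma,\eta)/100$ and $m=\lfloor L/8\rfloor$. The hypothesis on $L$ ensures $(1+\alpha)^{-m}\le(\sigma/n)^{10}$. For $l\ge m$ we have $c_l\lesssim\sigma\sqrt r$, and so $\|DZ_l\|\lesssim\sigma r\le\omega$. Since $\sqrt{\phi(N_l^{-1})}\ge\nu/\|Q_l\|$, (A.8) and (A.6) become
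$$N_{l+1}\preceq(1+\tilde O(\omega))\big(I+\tau_l^2\Lambda^{-1}N_l\Lambda^{-1}\big),\qquad\tau_l^2\ge(1-\tilde O(\omega))s^2\phi(N_l^{-1}).\tag{A.12}$$

Call a time $l$ *clean* if
$$\|DX_l\|\lesssim\omega\tau_l\qquad\text{and}\qquad\tau_l^2=(1\pm\tilde O(\omega))s^2\phi(M_l).$$
If $q=p$, every $l\ge m$ is clean. Indeed, (A.6) is then an equality. Lemma A.2 gives $\|DX_l\|=\|DZ_lN_l^{-1/2}\|\lesssim\sigma r/\|Q_l\|$, while $\tau_l\ge s\nu/(2\|Q_l\|)$.

**Step 2: the average noise level is $\theta$.** Let $\chi_l=\pi_l/(\pi_m\theta^{l-m})$. We claim that
$$1/n\le\chi_l/\chi_t\le n\qquad(m\le t\le l\le L).\tag{A.13}$$

For the upper bound, apply Lemma A.4 with $\vartheta=\theta$ and use $s/\theta\le\sqrt n$. Its first hypothesis holds if $q<p$, and its second holds if $q=p$.

For the lower bound, suppose that $\chi_a^{-2}N_a\preceq y^{-2}M_*^{-1}$. The second inequality of (A.12) gives $\chi_{a+1}\ge(1-\tilde O(\omega))y$. The first then gives
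$$\chi_{a+1}^{-2}N_{a+1}\preceq(1+\tilde O(\omega))y^{-2}\big(I+\theta^2\Lambda^{-2}M_*^{-1}\big)=(1+\tilde O(\omega))y^{-2}M_*^{-1}.$$
The supposition holds at $a=t$ with $y=\chi_t/\|Q_t\|$. Iterating yields $\chi_l\ge\chi_t/(2\|Q_t\|)\ge\chi_t/n$.

If $q<p$, then $\rho\le(1-\gamma)\theta$ and $\sigma+\|D\|_F/\sqrt n\le2\omega\theta$. Apply (A.10) with $t=m$. For $l\ge2m$ its first term is negligible by (A.13), and we get
$$s\|PX_l\|_{2,\infty}+\|DX_l\|\lesssim\frac{\omega\theta}{\chi_l}\sum_{a=m}^l(1-\gamma)^{l-a}\chi_a.\tag{A.14}$$

**Step 3: $M_l$ nearly commutes with $\Lambda$.** Define the diagonal matrices
$$W_l=\sum_{t=m}^l(\pi_l/\pi_t)^2\Lambda^{-2(l-t)},\qquad\text{so that}\qquad W_{l+1}=I+\tau_l^2\Lambda^{-2}W_l.$$
Iterating (A.7) and (A.12), and using (A.13), we find $e=\tilde O(\omega)$ such that
$$(1-e)W_l\preceq M_l^{-1}\preceq N_l\preceq(1+e)W_l+n^4(\theta\Lambda^{-1})^{2(l-m)}.$$

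Let $J=\{j\le q:\lambda_j<(1+\alpha)\theta\}$. By Assumption 4.2, $\lambda_j=1$ for all $j\in J$. For $l\ge2m$, consider the PSD matrix $S=M_l^{-1}-(1-e)W_l$. Its block on the complement of $J$ is at most $\tilde O(\omega)$ times that of $W_l$. Let $F_l$ be its $J\times J$ block, padded with zeros. Bounding the off-diagonal block by Cauchy–Schwarz gives
$$M_l^{-1}=(1\pm\tilde O(\sqrt\omega))(W_l+F_l).\tag{A.15}$$
If $l-1\ge2m$ is clean, then (A.7) and (A.15) also give
$$M_l^{-1}=(1\pm\tilde O(\sqrt\omega))(W_l+\tau_{l-1}^2F_{l-1}).\tag{A.16}$$

**Step 4: the noise level is eventually at least $(1-2\alpha)\theta$.** Call $l$ a *high record for $\vartheta$* if $\pi_l/\pi_t\ge\vartheta^{l-t}$ for all $m\le t\le l$. Suppose $l>2m$ is a high record for some $\vartheta\in[(1-2\alpha)\theta,(1-\alpha)\theta]$.

If $q<p$, the record property bounds the sums in (A.14) at times $l-1$ and $l$ by $2L\chi_l$. So the left side of (A.14) is $\lesssim\omega\tau_{l-1}$ at time $l-1$, and $\lesssim\omega\theta$ at time $l$. By (A.11), time $l-1$ is clean and
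$$\tau_l\ge(1-\tilde O(\omega))s\sqrt{\phi(M_l)}-\tilde O(\omega\theta).\tag{A.17}$$
If $q=p$, both facts follow from Step 1.

Fix $j\le q$. Put $d=(W_l)_{jj}$, $\beta=\vartheta^2/\lambda_j^2$ and $d_0=\sum_{i=0}^{l-m}\beta^i$. The record property gives $d\ge d_0$. Since $\beta\le(1-\alpha)^2$,
$$\frac{d-1}d\ge\frac{d_0-1}{d_0}=\beta\Big(1-\frac{\beta^{l-m}}{d_0}\Big)\ge(1-\omega)\beta.$$
We have $d-1=\tau_{l-1}^2\lambda_j^{-2}(W_{l-1})_{jj}$ and $\vartheta\le1$. Therefore
$$(1-\omega)(W_l+\tau_{l-1}^2F_{l-1})\preceq\tau_{l-1}^2\vartheta^{-2}(W_{l-1}+F_{l-1}).\tag{A.18}$$

By (A.15) and (A.16), $M_l\succeq(1-\tilde O(\sqrt\omega))\vartheta^2\tau_{l-1}^{-2}M_{l-1}$. Apply $s^2\phi$ to both sides, and use (A.17) and the fact that $l-1$ is clean. This gives $\tau_l\ge\vartheta'$ for some $\vartheta'=(1-\tilde O(\sqrt\omega))\vartheta\le\vartheta$. Hence $l+1$ is a high record for $\vartheta'$.

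A first record exists. By (A.13), any maximizer of $\chi_t(1-\alpha)^{-t}$ on $[m,3m]$ lies in $(2m,3m]$, and it is a high record for $(1-\alpha)\theta$. The relative losses over the remaining steps total $L\cdot\tilde O(\sqrt\omega)\le\alpha/2$. So every $l\in[3m,L]$ is a high record for $(1-2\alpha)\theta$ and satisfies $\tau_l\ge(1-2\alpha)\theta$. Every such $l$ is also clean, by (A.14) and (A.11) if $q<p$, and by Step 1 if $q=p$.

**Step 5: the noise level is eventually at most $(1+2\alpha)\theta$.** Define *low records* by reversing the inequality. Suppose $l>3m$ is a low record for some $\vartheta\ge(1+\alpha)\theta$.

Now $d\le d_0$, so $(d-1)/d\le\beta$. If $J$ is nonempty, then $\vartheta>1$. Hence
$$W_l+\tau_{l-1}^2F_{l-1}\succeq\tau_{l-1}^2\vartheta^{-2}(W_{l-1}+F_{l-1}).\tag{A.19}$$
Times $l-1$ and $l$ are clean, so (A.15) and (A.16) give $\tau_l\le\vartheta'$ for some $\vartheta'=(1+\tilde O(\sqrt\omega))\vartheta\ge\vartheta$. Thus $l+1$ is a low record for $\vartheta'$.

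By (A.13), any minimizer of $\chi_t(1+\alpha)^{-t}$ on $[m,4m]$ lies in $(3m,4m]$, and it is a low record for $(1+\alpha)\theta$. So every $l\in[4m,L]$ is a low record for $(1+2\alpha)\theta$ and satisfies $\tau_l=(1\pm2\alpha)\theta$. This proves the claim about $\Delta_l$.

**Step 6: the error.** Let $T=\tau_{L-1}^2(W_{L-1}+F_{L-1})$, which commutes with $\Lambda$. By (A.7) and (A.15),
$$M_L^{-1}-I=(1\pm\tilde O(\sqrt\omega))\Lambda^{-2}T.$$
By (A.18) and (A.19) at time $L$, $I+\Lambda^{-2}T=(1\pm5\alpha)\theta^{-2}T$. Therefore
$$(I-M_L)^{-1}=I+(M_L^{-1}-I)^{-1}=(1\pm\alpha)\Lambda^2T^{-1}(I+\Lambda^{-2}T)=(1\pm7\alpha)\theta^{-2}\Lambda^2.$$
Inverting and taking the norm of the leading $k\times k$ block gives $\mathrm{err}_k=(1\pm\eta)\theta/\lambda_k$ for $k\le q$.

For $q<k\le p$, apply (A.10) with $|\cdot|=\|u_k^\top\cdot\|$ and $t=m$. Since $L$ is a high record for $(1-2\alpha)\theta$ and $\rho\le(1-\gamma)\theta$, we get $\|u_k^\top X_L\|\lesssim n^{-1/2}$. Hence $1-\eta\le\mathrm{err}_k\le1$, which completes the proof. ∎
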